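# Weak comparison of Markov chains is strong comparison up to rare transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Markov kernels with the same invariant distribution satisfy a weak comparison inequality if $\mathcal E(P_1,f)\le s\,\mathcal E(P_2,f)+b\|f\|_{\rm osc}^2$ for all bounded $f$. The usual way to prove such an inequality is to set aside some rare transitions. We prove that, up to universal constants, all of them arise in this way. There is a single set of transitions of $P_1$, of stationary probability at most $20b$, whose removal leaves a Dirichlet form bounded by $4s\,\mathcal E(P_2,f)$ for every square-integrable $f$. If transitions are instead rejected at random, the constant $s$ itself can be kept at a relative entropy cost of at most $8b$, which is optimal within a factor of two. For reversible kernels we give three further characterizations, through small perturbations of $P_2$, auxiliary variables, and variances of time averages. Consequences include a dimension-free Cheeger inequality for pairs of chains, valid outside a set of rare transitions, and, on finite spaces, a transfer of log-Sobolev inequalities to mixing from a typical state. We also show that a Dirichlet form satisfying a weak Poincaré inequality dominates that of a lazy Independent Metropolis–Hastings sampler with the same rate function, up to universal constants.

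## 1 Introduction

### 1.1 Motivation

A Markov chain Monte Carlo algorithm is often analysed by relating it to a simpler one. The classical tool is a *strong comparison* of Dirichlet forms, $\mathcal E(P_1,f)\le s\,\mathcal E(P_2,f)$. For reversible chains it transfers spectral gaps, log-Sobolev inequalities and asymptotic variances all at once [7, 10, 18, 24]. It is also fragile, since an arbitrarily rare kind of transition can destroy it.

Andrieu, Lee, Power and Wang [1] addressed this with the *weak comparison*
$$\mathcal E(P_1,f)\le s\,\mathcal E(P_2,f)+b\,\|f\|_{\rm osc}^2,\tag{1}$$
which they used to transfer subgeometric rates to pseudo-marginal algorithms. The method has since been applied to slice, multiple-try and Metropolis-within-Gibbs samplers [20, 6, 11]. The basic criterion for (1), namely [1, Theorem 38], is a truncation: the transitions that are much more likely under $P_1$ than under $P_2$ are moved into the error term.

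On its face, (1) says far less than such a truncation. It says nothing about unbounded functions, it can hold when the two chains have no transitions in common, and different test functions may spend the allowance $b$ on different transitions.

Our aim is to show that nothing is in fact lost: one set of exceptional transitions serves for all test functions simultaneously. This requires no reversibility, irreducibility or regularity. For reversible kernels and $s\ge1$, we find that the following statements are equivalent, up to multiplying $s$ and $b$ by universal constants.

- Inequality (1) holds.
- Strong comparison holds after deleting transitions of $P_1$ of stationary probability at most $b$ (Corollary 4).
- Strong comparison holds after altering $P_2$ with stationary probability at most $b/s$ per step (Theorem 9).
- Strong comparison holds conditionally on an auxiliary variable whose law changes by at most $b$, in mean squared Hellinger distance, along a step of $P_1$ (Theorem 13).
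- For every horizon $t$ and every $f$ of unit oscillation, discounted averages along $P_2$ with horizon $st$ have variance at most $bt$ more than those along $P_1$ with horizon $t$ (Proposition 16).

An approximate ordering of risks is thus an exact ordering after a small perturbation, much as in Le Cam's theory of statistical experiments [16]. The ordering obtained is that of Dirichlet forms, not Peskun's pointwise order. The exceptional set comes from a compactness argument and is not explicit in general.

The closest earlier results concern weak Poincaré inequalities, the case in which $P_1$ samples independently from the target. They can be derived from spectral gaps of restricted chains [2, Section 4.4], from weighted inequalities [9], and from mixture decompositions [13, 21], and their optimal forms are studied in [3]. In the converse direction, He et al. [12, Section 6] remove a small set of states and bound the gap of the restricted chain through its conductance. Cattiaux, Cordero-Encinar and Guillin [8, Section 4] construct weighted inequalities for diffusions from capacities. For a general pair of chains, removing states is not enough (Example 15), and we know of no earlier converse.

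Our main proof combines two classical ideas. One is Schoenberg's representation of the Gaussian kernel [22]. The other is the minimax argument behind the factorization theorems of Banach space theory [19], which is also used to remove outliers in robust statistics [23]. Grothendieck's inequality does not apply directly. The bound (1) is one-sided, and for general quadratic forms the one-sided version loses a logarithm of the dimension [4]. Moreover, we need the error to be a part of $\mathcal E(P_1,\cdot)$ itself.

In Section 2 we prove the main theorem, examine its sharpness and illustrate it with the independence sampler. Section 3 treats auxiliary variables. Section 4 gives applications to conductance, variances and mixing times. Two proofs are deferred to the appendix.

### 1.2 Notation

We work on a standard Borel space $(\mathsf E,\mathcal F)$ with a probability measure $\mu$. All functions and sets are measurable.

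- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $\mathrm L^2(\mu)$, and $\mathrm L^2_0(\mu)$ is its mean-zero subspace. The essential oscillation of $f$ is $\|f\|_{\rm osc}$.
- $\Delta f(x,y):=f(y)-f(x)$.
- For a $\mu$-invariant kernel $T$, $\Gamma_T$ is the symmetrization of $\mu(\mathrm dx)T(x,\mathrm dy)$, so that
$$\mathcal E(T,f):=\langle(\mathrm{Id}-T)f,f\rangle=\tfrac12\int(\Delta f)^2\,\mathrm d\Gamma_T.$$
For kernels indexed by $i=1,2$ we write $\Gamma_i$.
- A *thinning* is a symmetric function $\varepsilon:\mathsf E^2\to[0,1]$. We put $\mathcal E_\varepsilon(T,f):=\frac12\int\varepsilon\,(\Delta f)^2\,\mathrm d\Gamma_T$, and write $\mathcal E_A$ when $\varepsilon$ is the indicator of a symmetric set $A$.
- If $P$ is $\mu$-reversible, $P^\varepsilon$ draws $y\sim P(x,\cdot)$ and accepts it with probability $\varepsilon(x,y)$. It is $\mu$-reversible, with Dirichlet form $\mathcal E_\varepsilon(P,\cdot)$.
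- For $F=(f_1,\dots,f_d)$, Dirichlet forms are summed over coordinates, and $|\cdot|$ is the Euclidean norm.
- $\Pi(x,\cdot):=\mu$, so that $\mathcal E(\Pi,f)=\mathrm{Var}_\mu(f)$.
- $\|\nu-\nu'\|_{\rm TV}:=\sup_B|\nu(B)-\nu'(B)|$.

## 2 Weak comparison inequalities

### 2.1 General case

#### 2.1.1 Definitions and main results

**Definition 1.** Let $s,b\ge0$. A pair $(T_1,T_2)$ of $\mu$-invariant kernels satisfies the *weak comparison inequality* $\mathrm{WCI}(s,b)$ if, for all bounded $f$,
$$\mathcal E(T_1,f)\le s\,\mathcal E(T_2,f)+b\,\|f\|_{\rm osc}^2.$$

As in [1], one may take $T_i=P_i$ or $T_i=P_i^*P_i$. A weak Poincaré inequality for $T$ with rate function $\beta$ says that $(\Pi,T)$ satisfies $\mathrm{WCI}(s,\beta(s))$ for all $s>0$. The variants in [1] with error term $4b\|f\|_{2p}^2$ for centred $f$ imply $\mathrm{WCI}(s,4b)$.

**Remark 2.** Suppose that $A$ is symmetric and $\mathcal E_A(T_1,f)\le s\,\mathcal E(T_2,f)$ for all $f$. Bounding $(\Delta f)^2$ by $\|f\|^2_{\rm osc}$ outside $A$ gives $\mathrm{WCI}\big(s,\Gamma_1(A^\complement)/2\big)$. This is the truncation argument of [1, Theorem 38], where $A$ is read off from a pointwise inequality between the kernels.

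The converse is most precisely stated in terms of
$$h(t):=1-t+t\log t,\qquad t\in[0,1],$$
which is continuous, convex and decreasing, with $h(0)=1$ and $h(1)=0$.

**Theorem 3.** *Let $(T_1,T_2)$ satisfy $\mathrm{WCI}(s,b)$. Then there is a thinning $\varepsilon$ such that*
$$\int h(\varepsilon)\,\mathrm d\Gamma_1\le 8b,\qquad \mathcal E_\varepsilon(T_1,f)\le s\,\mathcal E(T_2,f)\quad\text{for all }f\in\mathrm L^2(\mu).\tag{2}$$

**Corollary 4.** *Let $(T_1,T_2)$ satisfy $\mathrm{WCI}(s,b)$. Then there is a symmetric set $A\subset\mathsf E^2$ such that*
$$\Gamma_1(A^\complement)\le20b,\qquad\mathcal E_A(T_1,f)\le4s\,\mathcal E(T_2,f)\quad\text{for all }f\in\mathrm L^2(\mu).\tag{3}$$
*In particular, for every $d$ and every bounded $F:\mathsf E\to\mathbb R^d$,*
$$\mathcal E(T_1,F)\le4s\,\mathcal E(T_2,F)+10b\,\sup|\Delta F|^2.\tag{4}$$

*Proof.* Take $A=\{\varepsilon\ge1/4\}$. Then $\mathbb I_A\le4\varepsilon$, and $h(\varepsilon)\ge h(1/4)>2/5$ on $A^\complement$, which gives (3). Summing (3) over coordinates and bounding the integral over $A^\complement$ gives (4). ∎

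The proof of the theorem uses a standard minimax lemma, due to Ky Fan. A proof is included in Appendix A.

**Lemma 5.** *Let $\mathcal C$ be a nonempty, closed, bounded, convex subset of a Hilbert space, and let $c\in\mathbb R$. Let $\mathcal J$ be a family of continuous convex functions on $\mathcal C$ that is closed under convex combinations. If each $J\in\mathcal J$ is at most $c$ at some point of $\mathcal C$, then there is a point at which all of them are.*

*Proof of Theorem 3.* For bounded real $\phi$,
$$(\Delta\cos\phi)^2+(\Delta\sin\phi)^2=2(1-\cos\Delta\phi)\le(\Delta\phi)^2.$$
Both $\cos\phi$ and $\sin\phi$ have oscillation at most $2$. Applying $\mathrm{WCI}(s,b)$ to each and adding gives
$$\int(1-\cos\Delta\phi)\,\mathrm d\Gamma_1\le s\,\mathcal E(T_2,\phi)+8b.$$
Now let $F:\mathsf E\to\mathbb R^d$ be bounded, take $\phi=\xi\cdot F$, and average over a standard Gaussian vector $\xi$. Since $\mathbb E\cos(\xi\cdot v)=e^{-|v|^2/2}$ and $\mathbb E(\xi\cdot v)^2=|v|^2$,
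$$\int\big(1-e^{-|\Delta F|^2/2}\big)\,\mathrm d\Gamma_1\le s\,\mathcal E(T_2,F)+8b.\tag{5}$$
The error term depends on neither the dimension nor the size of $F$.

Let $\mathcal C\subset\mathrm L^2(\Gamma_1)$ be the set of thinnings, and define
$$J_F(\varepsilon):=\int h(\varepsilon)\,\mathrm d\Gamma_1+\mathcal E_\varepsilon(T_1,F)-s\,\mathcal E(T_2,F).$$
Each $J_F$ is continuous and convex. As $F$ ranges over bounded functions of all dimensions, the family is closed under convex combinations, because
$$pJ_F+(1-p)J_{F'}=J_{(\sqrt p\,F,\,\sqrt{1-p}\,F')}.$$
For the thinning $\varepsilon_F:=e^{-|\Delta F|^2/2}$ we have the pointwise identity
$$h(\varepsilon_F)+\tfrac12\varepsilon_F|\Delta F|^2=1-\varepsilon_F,$$
so (5) says exactly that $J_F(\varepsilon_F)\le8b$.

By Lemma 5, a single thinning $\varepsilon$ satisfies $J_F(\varepsilon)\le8b$ for all $F$. The choice $F=0$ gives the first part of (2). The choice $F=tf$ with $t\to\infty$ gives the second part for bounded $f$. Both forms are continuous on $\mathrm L^2(\mu)$, so the general case follows by density. ∎

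**Remark 6.** Let $T_1=P_1$ be reversible and run the chains in continuous time. The integral of $h(\varepsilon)$ off the diagonal is then the relative entropy, per unit time, of the stationary $P_1^\varepsilon$-process with respect to the stationary $P_1$-process. Since $h(t)\ge(1-t)^2/2$, the stationary rejection probability satisfies $\int(1-\varepsilon)\,\mathrm d\Gamma_1\le4\sqrt b$.

In [1, Theorem 38], the sets used for different $s$ are level sets of one function, essentially the density of $\Gamma_1$ with respect to $\Gamma_2$. A substitute for this density exists even when the two measures are mutually singular.

**Theorem 7.** *Let $\beta$ decrease to $0$, and let $(T_1,T_2)$ satisfy $\mathrm{WCI}(s,\beta(s))$ for all $s>0$. Then there is a symmetric $W:\mathsf E^2\to[0,\infty]$ such that, for all $s>0$ and $f\in\mathrm L^2(\mu)$,*
$$\mathcal E_{\{W\le s\}}(T_1,f)\le s\,\mathcal E(T_2,f),\qquad\Gamma_1(W>s)\le80\,\beta(s/4).\tag{6}$$
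*Hence truncation along the level sets of $W$ recovers the rate function $40\beta(s/4)$.*

*Proof.* For integers $j\ge0$ let $s_j:=\inf\{s>0:\beta(s)\le2^{-j}\}$. This sequence is finite and nondecreasing, and $\mathrm{WCI}(s_j,2^{-j})$ holds by passing to the limit. Let $A_j$ be the corresponding set from Corollary 4, and put $B_j:=\bigcap_{i\ge j}A_i$. The sets $B_j$ increase, and $\Gamma_1(B_j^\complement)\le40\cdot2^{-j}$.

Set $W(x,y):=4s_j$ for the first $j$ with $(x,y)\in B_j$, and $W(x,y):=\infty$ if there is none. Then $\{W\le s\}$ is the union of the $B_j$ with $4s_j\le s$, so the first claim follows by monotone convergence.

Whenever $\beta(s/4)\le2^{-j}$ we have $4s_j\le s$, and therefore $\Gamma_1(W>s)\le40\cdot2^{-j}$. Optimizing over such $j$ gives the second claim when $\beta(s/4)\le1$. Otherwise it is trivial. ∎

#### 2.1.2 Sharpness

**Example 8.** Fix $\theta\in(0,1)$. Let $T_2$ be simple random walk on $\mathbb Z_L^d$ and let $T_1:=\exp\{-d(\mathrm{Id}-T_2)\}$. Since $1-e^{-t}\le\theta t+h(\theta)$ for $t\ge0$, the spectral theorem gives
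$$\mathcal E(T_1,f)\le\theta d\,\mathcal E(T_2,f)+h(\theta)\mathrm{Var}_\mu(f).$$
Thus $\mathrm{WCI}(s,b)$ holds with $s=\theta d$ and $b=h(\theta)/4$.

Suppose that $\mathcal E_\varepsilon(T_1,\cdot)\le s\,\mathcal E(T_2,\cdot)$. Test this with
$$F(x):=\big(e^{2\pi ix_j/L}\big)_{j\le d}\big/\,|e^{2\pi i/L}-1|\in\mathbb C^d=\mathbb R^{2d}.$$
Each step of $T_2$ has $|\Delta F|=1$, so $\int\varepsilon\,d^{-1}|\Delta F|^2\,\mathrm d\Gamma_1\le\theta$. Under $\Gamma_1$, the quantity $d^{-1}|\Delta F|^2$ is an average of $d$ independent, identically distributed, bounded variables. Their mean is $(1-e^{-\lambda})/\lambda$, where $\lambda=1-\cos(2\pi/L)$.

Letting $d\to\infty$ and then $L\to\infty$ gives $\int\varepsilon\,\mathrm d\Gamma_1\le\theta+o(1)$. By Jensen's inequality,
$$\int h(\varepsilon)\,\mathrm d\Gamma_1\ge h(\theta)-o(1)=4b-o(1).$$
So the constant $8$ cannot be reduced below $4$. By the same argument, any continuous, convex, decreasing function that could replace $h$ in (2) is at most $2h$. Since $1-\theta\sim\sqrt{8b}$ as $\theta\uparrow1$, the square root in Remark 6 is also necessary if $s$ is to be kept exactly.

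### 2.2 Reversible case

Instead of removing transitions from the first chain, we can add them to the second. Let $P_1,P_2$ be $\mu$-reversible and define
$$K(u):=\sup\{u\,\mathcal E(P_1,f)-\mathcal E(P_2,f):\|f\|_{\rm osc}\le1\}.$$
This is the function $u\beta(1/u)$ of [1, Definition 6], for the smallest valid $\beta$. We show that it measures a distance. Put
$$\mathsf d(P,P'):=\int\|P(x,\cdot)-P'(x,\cdot)\|_{\rm TV}\,\mu(\mathrm dx),$$
and let $D(u)$ be the infimum of $\mathsf d(P_2,P')$ over $\mu$-reversible $P'$ with $\mathcal E(P',\cdot)\ge u\,\mathcal E(P_1,\cdot)$.

**Theorem 9.** *For $\mu$-reversible $P_1,P_2$ and $0<u\le1/5$,*
$$2K(u)\le D(u)\le10\,K(5u).$$

*Proof.* If $P'$ is admissible and $\|f\|_{\rm osc}\le1$, then
$$u\,\mathcal E(P_1,f)-\mathcal E(P_2,f)\le\mathcal E(P',f)-\mathcal E(P_2,f)\le\tfrac12\mathsf d(P_2,P').$$
This proves the lower bound.

For the upper bound let $s:=1/(5u)\ge1$, so that $\mathrm{WCI}(s,sK(5u))$ holds. With $A$ from Corollary 4, put
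$$R(x,\mathrm dy):=\frac1{4s}\mathbb I_{A^\complement}(x,y)P_1(x,\mathrm dy),\qquad r(x):=R(x,\mathsf E).$$
Then $r\le1/(4s)$ and $\mu(r)\le5K(5u)$. The kernel
$$\frac{P_2(x,\mathrm dy)+R(x,\mathrm dy)}{1+\max\{r(x),r(y)\}}$$
is $\mu$-reversible and has total mass at most one. Let $P'$ be obtained by placing the missing mass at $x$. By (3),
$$\mathcal E(P',f)\ge\frac{4s\,\mathcal E(P_2,f)+\mathcal E_{A^\complement}(P_1,f)}{4s+1}\ge\frac{\mathcal E(P_1,f)}{5s}=u\,\mathcal E(P_1,f).$$
Finally, $P'(x,\mathrm dy)\ge\{1-r(x)-r(y)\}P_2(x,\mathrm dy)$, so $\mathsf d(P_2,P')\le2\mu(r)\le10K(5u)$. ∎

**Remark 10.** Use a maximal coupling at each step. The stationary chains driven by $P_2$ and $P'$ then agree for $n$ steps, except with probability at most $n\,\mathsf d(P_2,P')$. Under $\mathrm{WCI}(s,b)$ with $s\ge1$, any bound on path probabilities that follows from strong comparison with constant $5s$ therefore holds for the stationary $P_2$-chain, with additive error $10nb/s$.

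### 2.3 Illustration: Independent MH sampler

For $w:\mathsf E\to[1,\infty)$, let $P_w$ be the lazy Independent Metropolis–Hastings (IMH) kernel that attempts a move with probability $\mu(1/w)$, proposing from the law proportional to $\mu(\mathrm dy)/w(y)$. Its Dirichlet form is
$$\mathcal E(P_w,f)=\frac12\iint\frac{(\Delta f)^2}{\max\{w(x),w(y)\}}\,\mu(\mathrm dx)\mu(\mathrm dy).$$
By Remark 2, it satisfies a weak Poincaré inequality with rate function $\mu(w>s)$; see also [1, Section 2.3]. This example turns out to be universal.

**Theorem 11.** *Let a $\mu$-invariant kernel $T$ satisfy a weak Poincaré inequality with rate function $\beta$ decreasing to $0$. Then there is $w:\mathsf E\to[1,\infty)$ such that*
$$\mu(w\ge2200\,s)\le640\,\beta(s)\qquad\text{for all }s\ge1,$$
*and, for all $f\in\mathrm L^2(\mu)$,*
$$\mathcal E(P_w,f)\le\inf_{m\in\mathbb R}\int\frac{(f-m)^2}{w}\,\mathrm d\mu\le\mathcal E(T,f).\tag{7}$$

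The proof is in Appendix A. Thus, when $T_1=\Pi$, the family of comparisons in (6) can be merged into one, of the form
$$\int W^{-1}(\Delta f)^2\,\mathrm d\Gamma_1\le\int(\Delta f)^2\,\mathrm d\Gamma_2.\tag{8}$$
For general pairs this is impossible with universal constants, so the form of Theorem 7 is the appropriate one.

**Example 12.** On $\mathbb Z_L$ with $L\ge2^{N+2}$, let $T_2$ be simple random walk. Let $T_1$ jump by $\pm2^k$ with total probability $2^{-k}$, for $k=1,\dots,N$, and otherwise stay put.

By Cauchy–Schwarz, the walk with steps $\pm m$ has Dirichlet form at most $m^2\mathcal E(T_2,\cdot)$. Truncating the jumps longer than $2^j$ gives $\mathrm{WCI}(2^{j+1},2^{-j-1})$, and hence $\mathrm{WCI}(s,2/s)$ for all $s>0$.

Suppose that (8) holds with $\Gamma_1(W>s)\le C/s$ for all $s>0$. Then $W\le2^{k+1}C$ on at least half of the jumps of length $2^k$. Testing (8) with $e^{2\pi ix/L}$ yields
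$$1\ge\sum_{k=1}^N2^{-k-1}\cdot\frac1{2^{k+1}C}\cdot\frac{4}{\pi^2}4^k=\frac N{\pi^2C},$$
so $C$ must grow with $N$.

## 3 Conditioning on an auxiliary variable

Here we modify the target rather than the transitions. We write $\mu$ as a mixture of distributions, on almost all of which the two chains, suitably Metropolized, satisfy a strong comparison. Mixtures are used to prove weak inequalities in [13, 21]; we go in the opposite direction.

Let $P_1,P_2$ be $\mu$-reversible and let $(Q_x)_{x\in\mathsf E}$ be a Markov kernel into a standard Borel space $\mathsf Z$. Put $\tilde\mu(\mathrm dx,\mathrm dz):=\mu(\mathrm dx)Q_x(\mathrm dz)$. Let $\mathfrak r(x,y,\cdot)$ be a jointly measurable density of the absolutely continuous part of $Q_y$ with respect to $Q_x$.

The kernel $\tilde P_i$ keeps $z$ fixed, draws $y\sim P_i(x,\cdot)$, and accepts with probability $1\wedge\mathfrak r(x,y,z)$. It is the Metropolis–Hastings kernel with proposal $P_i$ for the conditional law of $x$ given $z$, and
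$$\mathcal E(\tilde P_i,f)=\frac12\int\Gamma_i(\mathrm dx,\mathrm dy)\int(Q_x\wedge Q_y)(\mathrm dz)\,\{f(y,z)-f(x,z)\}^2.\tag{9}$$
We measure how quickly $Q_x$ varies by the squared Hellinger distance
$$\mathsf H(x,y):=2-2\int\sqrt{\mathfrak r(x,y,z)}\,Q_x(\mathrm dz).$$

**Theorem 13.** *Let $P_1,P_2$ be $\mu$-reversible and satisfy $\mathrm{WCI}(s,b)$ with $s>0$. Then $\mathsf Z$ and $(Q_x)$ can be chosen so that $\int\mathsf H\,\mathrm d\Gamma_1\le80b$, $\int\mathsf H\,\mathrm d\Gamma_2\le10b/s$, and*
$$\mathcal E(\tilde P_1,f)\le48s\,\mathcal E(\tilde P_2,f)\qquad\text{for all }f\in\mathrm L^2(\tilde\mu).\tag{10}$$
*Conversely, if some $(Q_x)$ satisfies $\int\mathsf H\,\mathrm d\Gamma_1\le b$ and $\mathcal E(\tilde P_1,\cdot)\le s\,\mathcal E(\tilde P_2,\cdot)$, then $\mathrm{WCI}(2s,2b)$ holds.*

*Proof.* For the converse, let $A:=\{(x,y):\|Q_x-Q_y\|_{\rm TV}\le1/2\}$. Since $\|Q_x-Q_y\|_{\rm TV}^2\le\mathsf H(x,y)$, we have $\Gamma_1(A^\complement)\le4b$. Applying (9) to functions of $x$ alone gives $\mathcal E_A(P_1,f)\le2s\,\mathcal E(P_2,f)$, and Remark 2 concludes.

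The direct statement is proved by an energy increment argument, in the manner of regularity lemmas. We keep revealing information about the state for as long as it separates the endpoints of a $P_1$-step much more than those of a $P_2$-step.

*Step 1: the energy.* For $|u|\le1$ let
$$\chi(u):=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}=\sum_{m\ge1}\frac{u^{2m}}{2m(2m-1)}.$$
The series shows that $u^2/2\le\chi(u)\le u^2\log2$ and $\chi(u)\le u^2/2+u^4$. For $a,a'\ge0$, define the Jensen–Shannon integrand
$$j(a,a'):=a\log\frac{2a}{a+a'}+a'\log\frac{2a'}{a+a'}=(a+a')\,\chi\Big(\frac{a-a'}{a+a'}\Big).$$
Expressions with $a=a'=0$ are read as zero. Since $a+a'\le(\sqrt a+\sqrt{a'})^2\le2(a+a')$,
$$\tfrac12(\sqrt a-\sqrt{a'})^2\le j(a,a')\le\tfrac32(\sqrt a-\sqrt{a'})^2.\tag{11}$$
Let $|u|,|u'|\le t\le1$ and $\bar u:=(au+a'u')/(a+a')$. Expanding the logarithms,
$$\begin{aligned}\sum_\pm j\Big(a\tfrac{1\pm u}2,a'\tfrac{1\pm u'}2\Big)-j(a,a')&=a\chi(u)+a'\chi(u')-(a+a')\chi(\bar u)\\&=\frac{aa'}{2(a+a')}(u-u')^2+e,\end{aligned}\tag{12}$$
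where $|e|\le(a+a')t^4$.

A *channel* is a finite family $q=(q_z)_{z\in Z}$ of nonnegative functions on $\mathsf E$ with sum one. A *refinement* of $q$ is a channel indexed by a product $Z\times Z'$ whose first marginal is $q$. Define
$$J(q):=\int\sum_zj\big(q_z(x),q_z(y)\big)\,(\Gamma_1-24s\,\Gamma_2)(\mathrm dx,\mathrm dy)\le2\log2.$$

*Step 2: construction.* Start from the one-point channel $q^0$, for which $J=0$. Choose a refinement $q^n$ of $q^{n-1}$ such that $J(q^n)\ge J(q^{n-1})$ and $J(q^n)$ is within $1/n$ of the supremum over all refinements of $q^{n-1}$. Then $J(q^n)\ge0$, and no refinement of $q^n$ increases $J$ by more than $1/n$.

The channels $q^n$ are the finite-dimensional marginals of a kernel $(Q_x)$ on a countable product $\mathsf Z$ of finite sets. By the martingale differentiation theorem, the ratios
$$\mathfrak r_n(x,y,z):=q^n_{z_{1:n}}(y)\big/q^n_{z_{1:n}}(x)$$
converge $Q_x$-almost surely to $\mathfrak r(x,y,z)$. Also $\int\mathfrak r_n\,\mathrm dQ_x\le1$.

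*Step 3: the Hellinger bounds.* Let $G_n:=(\sqrt{q_z^n})_z$ and $H_i:=\int|\Delta G_n|^2\,\mathrm d\Gamma_i$. Since $|\Delta G_n|^2\le2$, inequality (4) gives
$$H_1\le4sH_2+40b.$$
On the other hand, $J(q^n)\ge0$ and (11) give $8sH_2\le H_1$. Hence $H_1\le80b$ and $H_2\le10b/s$.

The functions $\sqrt{\mathfrak r_n}$ are bounded in $\mathrm L^2(Q_x)$, so
$$|\Delta G_n|^2=2-2\int\sqrt{\mathfrak r_n}\,\mathrm dQ_x\longrightarrow\mathsf H.$$
The two bounds pass to the limit by bounded convergence.

*Step 4: the comparison.* Let $|f|\le1$ depend only on $x$ and finitely many coordinates of $z$, and take $n$ large enough to include these. Write $f_z:=f(\cdot,z)$ and
$$\mathcal D_{i,n}:=\frac12\int\sum_z\{q_z^n(x)\wedge q_z^n(y)\}(\Delta f_z)^2\,\mathrm d\Gamma_i.$$
For $0<t\le1$, refine $q^n$ by splitting each $q^n_z$ into $q_z^n(1\pm tf_z)/2$. Use (12), together with
$$\tfrac12(a\wedge a')\le\frac{aa'}{a+a'}\le a\wedge a'.$$
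Since this refinement increases $J$ by at most $1/n$,
$$t^2\big(\tfrac12\mathcal D_{1,n}-24s\,\mathcal D_{2,n}\big)-2(1+24s)t^4\le1/n.$$
Bounded convergence applied to $1\wedge\mathfrak r_n$ gives $\mathcal D_{i,n}\to\mathcal E(\tilde P_i,f)$. Letting $n\to\infty$, dividing by $t^2$ and letting $t\to0$ proves (10) for $f$. Multiples of such functions are dense in $\mathrm L^2(\tilde\mu)$, and both forms are continuous. ∎

## 4 Applications

### 4.1 A Cheeger inequality for two chains

Cheeger's inequality [15] turns a comparison of the probability flows of $\Pi$ and $T_2$ into a comparison of their Dirichlet forms, at the price of a square. With a general kernel in place of $\Pi$, no such statement holds. Obstructions are discussed by Trevisan [25], and the generalization of Koutis, Miller and Peng [14] involves in addition the conductance of one of the two graphs. We show that the square is the only price once rare transitions are removed.

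**Theorem 14.** *Let $T_1,T_2$ be $\mu$-invariant. Suppose that, for some $\kappa>0$ and $\delta\ge0$,*
$$\Gamma_1(B\times B^\complement)\le\kappa\,\Gamma_2(B\times B^\complement)+\delta\qquad\text{for all }B\in\mathcal F.$$
*Then for every $\eta>0$ there is a symmetric set $A$ with $\Gamma_1(A^\complement)\le\eta+20\delta$ such that*
$$\mathcal E_A(T_1,f)\le\frac{10\kappa^2}{\eta}\,\mathcal E(T_2,f)\qquad\text{for all }f\in\mathrm L^2(\mu).$$

*Proof.* For $0\le f\le1$, symmetry of $\Gamma_i$ gives
$$\tfrac12\int|\Delta f|\,\mathrm d\Gamma_i=\int_0^1\Gamma_i(\{f>t\}\times\{f\le t\})\,\mathrm dt.$$
Using $(\Delta f)^2\le|\Delta f|$, the hypothesis and Cauchy–Schwarz, for any $s>0$,
$$\mathcal E(T_1,f)\le\frac\kappa2\int|\Delta f|\,\mathrm d\Gamma_2+\delta\le\kappa\sqrt{\mathcal E(T_2,f)/2}+\delta\le s\,\mathcal E(T_2,f)+\frac{\kappa^2}{8s}+\delta.$$
By shifting and scaling $f$, $\mathrm{WCI}\big(s,\kappa^2/(8s)+\delta\big)$ holds. Apply Corollary 4 with $s=5\kappa^2/(2\eta)$. ∎

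**Example 15.** Let $T_2$ be simple random walk on $\mathbb Z_L$. Let $T_1$ jump by $\pm m$ with total probability $2\eta\le1$, and otherwise stay put. The triangle inequality gives the hypothesis of Theorem 14 with $\kappa=2\eta m$ and $\delta=0$.

If $\Gamma_1(A^\complement)\le\eta$, then $A$ contains jumps of total probability at least $\eta$. Testing with $e^{2\pi ix/L}$ and letting $L\to\infty$ shows that the comparison constant is asymptotically at least $\eta m^2=\kappa^2/(4\eta)$. The order $\kappa^2/\eta$ is therefore optimal.

The same pair satisfies $\mathrm{WCI}(0,\eta)$ for every $m$. Yet deleting all transitions that touch a set of *states* of measure at most $1/4$ leaves at least half of the jumps, and so leaves a constant that is unbounded in $m$. This is why the exceptional set must consist of transitions.

### 4.2 Finite-horizon and asymptotic variances

Strong comparison orders asymptotic variances [7]. A satisfactory counterpart for weak comparison was sought in [1, Remark 34]. We give two.

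Let $(X_r)_{r\ge0}$ be the stationary continuous-time chain with generator $P-\mathrm{Id}$, where $P$ is $\mu$-reversible. For $f\in\mathrm L^2_0(\mu)$, integrating the autocovariances gives
$$V_t(f,P):=\mathrm{Var}\Big(\frac1t\int_0^\infty e^{-r/t}f(X_r)\,\mathrm dr\Big)=\big\langle f,\{\mathrm{Id}+t(\mathrm{Id}-P)\}^{-1}f\big\rangle.$$

**Proposition 16.** *Let $P_1,P_2$ be $\mu$-reversible and $s>0$. Then $\mathrm{WCI}(s,b)$ holds if and only if, for all $t>0$ and all bounded $f\in\mathrm L_0^2(\mu)$,*
$$V_{st}(f,P_2)\le V_t(f,P_1)+bt\,\|f\|_{\rm osc}^2.\tag{13}$$

*Proof.* We have
$$V_t(f,P)=\max_g\{2\langle f,g\rangle-\|g\|_2^2-t\,\mathcal E(P,g)\}.$$
The maximizer $g=\{\mathrm{Id}+t(\mathrm{Id}-P)\}^{-1}f$ is an average of the functions $P^nf$, so $\|g\|_{\rm osc}\le\|f\|_{\rm osc}$. Applying $\mathrm{WCI}(s,b)$ to the maximizer for $V_{st}(f,P_2)$ gives (13).

Conversely, insert the expansion $V_t(f,P)=\|f\|_2^2-t\,\mathcal E(P,f)+O(t^2)$ into (13), divide by $t$ and let $t\to0$. ∎

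The error in (13) grows with the horizon, so it gives no information about the asymptotic variance $v(f,P)\in[0,\infty]$ of the discrete-time chain. Theorem 3 does.

**Corollary 17.** *Let $P_1,P_2$ be $\mu$-reversible and satisfy $\mathrm{WCI}(s,b)$ with $s>0$. For the thinning $\varepsilon$ of Theorem 3 and every $f\in\mathrm L_0^2(\mu)$,*
$$v(f,P_2)+\|f\|_2^2\le s\,\{v(f,P_1^\varepsilon)+\|f\|_2^2\}.$$
*In the setting of Theorem 11, if $T$ is reversible, then $v(f,T)+\|f\|_2^2\le2\mu(wf^2)$ for every $f\in\mathrm L_0^2(\mu)$.*

*Proof.* For reversible $P$, the variational formula of [7] reads
$$v(f,P)+\|f\|_2^2=2\sup_{g\in\mathrm L^2(\mu)}\{2\langle f,g\rangle-\mathcal E(P,g)\}.$$
The first claim follows from (2) on rescaling $g$ by $s$. The second follows from (7), since $\langle f,g\rangle=\langle f,g-m\rangle$ and $2f(g-m)-(g-m)^2/w\le wf^2$. ∎

**Example 18.** Let $P_1,P_2$ be $\mu$-reversible, and suppose that $\Gamma_1$ and $\Gamma_2$ differ by at most $\delta$ on every rectangle $B\times B'$. They may still be mutually singular. For $0\le f\le1$, writing $f$ as an integral of indicators gives
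$$\mathcal E(P_1,f)-\mathcal E(P_2,f)=\int f(x)f(y)\,(\Gamma_2-\Gamma_1)(\mathrm dx,\mathrm dy)\le\delta,$$
so $\mathrm{WCI}(1,\delta)$ holds. By Remark 6, there is an extra rejection step, of stationary probability at most $4\sqrt\delta$, such that $v(f,P_2)\le v(f,P_1^\varepsilon)$ for every $f\in\mathrm L_0^2(\mu)$.

### 4.3 Mixing times

A log-Sobolev inequality is used on densities with very large oscillation, where the error term in (1) is too large to be useful. Corollary 4 removes this difficulty on average over the initial state. Write $\mathrm{Ent}_\nu(g):=\nu(g\log g)-\nu(g)\log\nu(g)$.

**Proposition 19.** *Let $\mathsf E$ be finite and $\mu>0$, and let $P$ be $\mu$-invariant. Suppose that $\mathrm{Ent}_\mu(f^2)\le C_{\rm LS}\,\mathcal E(T_1,f)$ for all $f$, and that $(T_1,P^*P)$ satisfies $\mathrm{WCI}(s,b)$, where $s,C_{\rm LS}>0$. Then for all $n\ge0$,*
$$I_n:=\sum_x\mu(x)\,\mathrm{KL}\big(P^n(x,\cdot)\,\|\,\mu\big)\le e^{-n/(4sC_{\rm LS})}\log|\mathsf E|+20\,b\,C_{\rm LS}.$$

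*Proof.* We first recall an entropy estimate of Miclo [17]. If $f\ge0$ and $\nu(f^2)=1$, then Jensen's inequality under $f^2\nu$ gives
$$\mathrm{Ent}_\nu(f^2)\ge-2\log\nu(f)\ge1-\nu(f)^2.$$
By homogeneity, $\mathrm{Ent}_\nu(g)\ge\mathrm{Var}_\nu(\sqrt g)$ for all $g\ge0$. Therefore
$$\mathrm{Ent}_\mu(g)-\mathrm{Ent}_\mu(Pg)=\sum_x\mu(x)\,\mathrm{Ent}_{P(x,\cdot)}(g)\ge\mathcal E(P^*P,\sqrt g).$$

Now $I_n=\sum_z\mathrm{Ent}_\mu(P^n(\cdot,z))$. Let $G(x):=(\sqrt{P^n(x,z)})_{z\in\mathsf E}$, so that $|\Delta G|^2\le2$. The log-Sobolev inequality, (4) and the last display give
$$I_n\le C_{\rm LS}\,\mathcal E(T_1,G)\le4sC_{\rm LS}(I_n-I_{n+1})+20\,b\,C_{\rm LS}.$$
Since $I_n$ is nonincreasing, $(I_n-20bC_{\rm LS})_+$ contracts by a factor $e^{-1/(4sC_{\rm LS})}$ at each step. Finally, $I_0\le\log|\mathsf E|$. ∎

When $bC_{\rm LS}$ is small, the chain is thus close to equilibrium from most initial states after order $sC_{\rm LS}\log\log|\mathsf E|$ steps. Applying (1) separately to each coordinate of $G$ would instead produce an error term as large as $b|\mathsf E|$.

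## Appendix A: Proofs for Section 2

*Proof of Lemma 5.* For $J\in\mathcal J$ and $\eta>0$, the set $\{v\in\mathcal C:J(v)\le c+\eta\}$ is closed, bounded and convex, hence weakly compact. It suffices to show that finitely many of these sets, with a common $\eta$, intersect.

Suppose that this fails for $J_1,\dots,J_n$. Then the convex set
$$\{t\in\mathbb R^n:\text{for some }v\in\mathcal C,\ t_i\ge J_i(v)\text{ for all }i\}$$
is disjoint from $(-\infty,c+\eta)^n$. A separating functional has nonnegative coefficients, which we normalize to a probability vector $p$. Then $\sum_ip_iJ_i\ge c+\eta$ throughout $\mathcal C$. This contradicts the hypothesis, because $\sum_ip_iJ_i\in\mathcal J$. ∎

*Proof of Theorem 11.* For $r>0$ let $\alpha(r):=\inf\{s\ge1:\beta(s)\le r\}$. This function is finite and nonincreasing, and $(\Pi,T)$ satisfies $\mathrm{WCI}(\alpha(r),r)$. For $s\ge1$, the inequality $\alpha(r)>s$ implies $r<\beta(s)$. Put $\alpha_0:=\alpha(1/320)$.

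*Step 1: one scale.* Corollary 4 provides a symmetric set $A$ with $\mu\otimes\mu(A^\complement)\le1/16$ and $\mathcal E_A(\Pi,\cdot)\le4\alpha_0\,\mathcal E(T,\cdot)$. Let
$$B:=\big\{x:\mu\{y:(x,y)\notin A\}\le1/4\big\}.$$
Then $\mu(B)\ge3/4$ by Markov's inequality.

Suppose that $0$ is a median of $f$. For $x\in B$, the points $y$ with $(x,y)\in A$ and $f(x)f(y)\le0$ have measure at least $1/4$. Whenever $f(x)f(y)\le0$ we have $(\Delta f)^2\ge f(x)^2+f(y)^2$. By symmetry of $A$,
$$\int_Bf^2\,\mathrm d\mu\le4\,\mathcal E_A(\Pi,f)\le16\,\alpha_0\,\mathcal E(T,f).\tag{14}$$

*Step 2: a weight for finitely many functions.* We use Maz'ya's dyadic truncation, which was applied to weak Poincaré inequalities in [5]. Let
$$\mathcal C:=\Big\{v:\mathsf E\to[0,1]\ :\ \int(1-sv)_+\,\mathrm d\mu\le320\,\beta(s)\text{ for all }s\ge1\Big\}.$$
This set is closed, bounded and convex in $\mathrm L^2(\mu)$, and it contains the constant $1$.

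Let $F:\mathsf E\to\mathbb R^d$ be bounded, with $0$ a median of each coordinate. Put $g:=|F|$ and, for $k\in\mathbb Z$,
$$p_k:=\mu(g>2^k),\qquad S_k:=\{2^k<g\le2^{k+1}\}.$$
Define $v:=1/\alpha(p_k/320)$ on each $S_k$ with $p_k>0$, and $v:=1$ elsewhere.

If $s\ge1$ and $v<1/s$ on $S_k$, then $p_k<320\beta(s)$. The sets $\{g>2^k\}$ are nested, so $\mu(v<1/s)\le320\beta(s)$. Hence $v\in\mathcal C$. We bound $\int vg^2\,\mathrm d\mu$ by considering two kinds of $k$ with $p_k>0$.

Suppose first that $p_{k-1}>1/2$. Then $B\cap\{g>2^{k-1}\}$ has measure at least $1/4$. Summing (14) over coordinates gives $4^{k-1}/4\le16\alpha_0\,\mathcal E(T,F)$. On $S_k$ we have $v\le1/\alpha_0$, and hence
$$vg^2\le4^{k+1}/\alpha_0\le1024\,\mathcal E(T,F).$$
All these sets together contribute at most $1024\,\mathcal E(T,F)$.

Suppose next that $p_{k-1}\le1/2$, and let $g_k:=(g-2^{k-1})_+\wedge2^{k-1}$. This function vanishes with probability at least $1/2$ and equals $2^{k-1}$ with probability at least $p_k$. Thus $\mathrm{Var}_\mu(g_k)\ge4^{k-1}p_k/2$. The weak Poincaré inequality with $r=p_k/320$ gives
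$$\tfrac{159}{320}\,4^{k-1}p_k\le\alpha(p_k/320)\,\mathcal E(T,g_k),$$
and therefore
$$\int_{S_k}vg^2\,\mathrm d\mu\le\frac{4^{k+1}p_k}{\alpha(p_k/320)}\le33\,\mathcal E(T,g_k).$$
Since $\sum_k|\Delta g_k|\le|\Delta g|\le|\Delta F|$, we have $\sum_k\mathcal E(T,g_k)\le\mathcal E(T,F)$. Altogether,
$$\int v|F|^2\,\mathrm d\mu\le1057\,\mathcal E(T,F).$$

*Step 3: one weight for all functions.* The maps $v\mapsto\int v|F|^2\,\mathrm d\mu-1057\,\mathcal E(T,F)$ form a family closed under convex combinations, as in the proof of Theorem 3. By Lemma 5, some $v\in\mathcal C$ satisfies
$$\int vf^2\,\mathrm d\mu\le1057\,\mathcal E(T,f)$$
for all bounded $f$ with median $0$. Truncating $f$ at $\pm n$ extends this to all $f\in\mathrm L^2(\mu)$ with median $0$.

Let $w:=1100/v$. The definition of $\mathcal C$ gives
$$\mu(w\ge2200s)=\mu\big(v\le1/(2s)\big)\le640\,\beta(s),\qquad s\ge1.$$
In particular $w$ is finite almost everywhere, and we make it finite on the remaining null set. The second inequality in (7) follows by taking $m$ to be a median of $f$.

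For the first inequality, let $B_t:=\{1/w>t\}$. For any $m\in\mathbb R$,
$$\mathcal E(P_w,f)=\int_0^\infty\frac12\int_{B_t\times B_t}(\Delta f)^2\,\mathrm d(\mu\otimes\mu)\,\mathrm dt\le\int_0^\infty\int_{B_t}(f-m)^2\,\mathrm d\mu\,\mathrm dt=\int\frac{(f-m)^2}w\,\mathrm d\mu.$$
∎
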